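# The Traveling Salesman Problem with Pickup and Delivery on Random Requests: A Limit Theorem and the Cost of Precedence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Euclidean *Traveling Salesman Problem with Pickup and Delivery* (TSPPD), one vehicle of unlimited capacity serves $n$ requests, each consisting of a pickup point and a delivery point to be visited in that order. We consider independent requests with a common joint density on $[0,1]^d\times[0,1]^d$, where $d\ge2$. We prove that the optimal length divided by $n^{1-1/d}$ converges almost surely to a constant. For uniform requests in the plane, Stein proposed such a limit law in 1978. Haimovich refuted it in 1985 and left open whether any limit exists. We also show that the constant equals that of the unconstrained traveling salesman problem if and only if the locations can be ranked so that all but an arbitrarily small fraction of the requests go from a lower to a higher rank. In the other cases we do not obtain a closed form.

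**Keywords.** Traveling salesman problem, pickup and delivery, dial-a-ride, probabilistic analysis, Beardwood–Halton–Hammersley theorem.

## 1 Introduction

This paper studies the growth of the optimal value of the *Traveling Salesman Problem with Pickup and Delivery* (TSPPD) on random Euclidean instances. An instance consists of a depot and $n$ requests $(X_i,Y_i)$, where $X_i$ is a pickup point and $Y_i$ is a delivery point. A tour is feasible if it starts and ends at the depot, visits all $2n$ points, and reaches each $X_i$ before $Y_i$. We write $L_n$ for the length of a shortest feasible tour.

The TSPPD is the basic single-vehicle model of dial-a-ride and courier services. Dumitrescu et al. [2008] studied its polytope and solved it by branch-and-cut. Up to scaling and rounding, their first data set consists of independent uniform points in a square. Without precedence constraints, such instances are governed by the theorem of Beardwood et al. [1959]: a shortest tour through $r$ uniform points of the unit square has length asymptotic to $\beta_2\sqrt r$ for a constant $\beta_2$.

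Stein [1978] sought the corresponding law for the TSPPD and proposed the limit $\frac43\sqrt2\,\beta_2$ for $L_n/\sqrt n$. Haimovich [1985] refuted Stein's conjecture and stated that the existence of a limit was open. We know of no later solution. The classical subadditivity argument splits an instance into independent geographic pieces. It fails here because almost every request joins two different pieces.

We prove that the limit exists in every dimension $d\ge2$ and for every joint density of the pair $(X_i,Y_i)$ on the unit cube. We then determine the densities for which precedence has no first-order cost.

The proof approximates the TSPPD by a finite-state problem on a sparse random graph, whose vertices represent small regions and whose edges are requests. Limits for such problems have been obtained by the interpolation method of Guerra and Toninelli [2002], notably by Bayati et al. [2013] and Gamarnik [2014]. Those results need a convexity property that we cannot verify for precedence constraints. Ho [2026] treats non-convex interactions in dense Gaussian models. We therefore give a full proof of the convergence statement that we need.

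Section 2 describes the model and states the results. Section 3 proves convergence for the finite-state problem, and Section 4 derives the limit theorem. The cost of precedence is characterized in Section 5. Section 6 concludes.

## 2 Mathematical model

Fix $d\ge2$, and let $\alpha=1-1/d$.

**Assumption 1.** *The requests $(X_i,Y_i)$ are independent copies of a pair $(X,Y)$ with density $f$ on $[0,1]^d\times[0,1]^d$. The depot is any point of $[0,1]^d$.*

Let $f_P$ and $f_D$ be the densities of $X$ and $Y$. The Beardwood–Halton–Hammersley (BHH) theorem states that a shortest tour through $r$ independent points with density $g$ on $[0,1]^d$ has length $(\beta_d\int g^\alpha+o(1))r^\alpha$, almost surely and in mean. Define
$$\tau(f)=\beta_d\int(f_P+f_D)^\alpha,\qquad a(f)=\inf_t\ \mathbb P\big(t(X)\ge t(Y)\big),$$
where $t$ ranges over the measurable real functions on $[0,1]^d$.

**Theorem 2.1.** *Under Assumption 1, there is a constant $\beta(f)$ such that $L_n/n^\alpha\to\beta(f)$ almost surely and in mean.*

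**Theorem 2.2.** *Under Assumption 1, $\beta(f)\ge\tau(f)$, with equality if and only if $a(f)=0$.*

**Example.** For uniform requests, $a(f)=1/2$. In Stein's model, $L_n/\sqrt n$ therefore converges to a constant strictly larger than $\sqrt2\,\beta_2$. If every delivery lies east of its pickup, then $a(f)=0$ and the limit is $\tau(f)$.

The letter $C$ denotes constants that may change from line to line. Any $r$ points in a $q$-dimensional cube of side $s$ lie on a tour of length at most $C_qsr^{1-1/q}$ (Few [1955]). Hence there is a constant $C_0=C_0(d)$ such that
$$\text{adding } r \text{ requests increases the optimum by between } 0 \text{ and } C_0r^\alpha. \tag{1}$$
Samples from two densities $f$ and $f'$ can be coupled so that corresponding requests differ independently with probability $\|f-f'\|_1/2$. Then, almost surely,
$$\limsup_n |L_n(f)-L_n(f')|/n^\alpha\le C\|f-f'\|_1^\alpha. \tag{2}$$
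Both statements also hold for the length $L_n^0$ of a shortest unconstrained tour through the $2n$ points.

A *step density* of order $b$ is constant on each product of two cubes of the grid of mesh $1/b$. Step densities approximate every density in $L^1$.

**Proposition 2.3.** *For every $\varepsilon>0$ there is an integer $T$ such that, almost surely, the following holds for all large $n$. If an optimal tour is cut into $T$ consecutive* phases *of equal length, then at most $\varepsilon n$ requests have both points in the same phase.*

*Proof.* Choose $K$ with $\mathbb P(f(X,Y)>K)<\varepsilon/2$, and set aside the requests with $f(X_i,Y_i)>K$.

Use a grid of mesh $1/g$, where $g=\lceil n^{1/d}\rceil$. By (1), a phase can be cut into $u=\lceil Cn/T\rceil$ pieces shorter than $1/g$. The cubes containing their starting points form one of at most $g^d3^{du}$ sequences. The phase lies in the union $W$ of these cubes and their neighbors, which has volume at most $C/T$.

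For fixed $W$, a request lies in $W\times W$ and is not set aside with probability at most $CK/T^2$. The probability that at least $\varepsilon n/(2T)$ requests do so is at most $(CK/(\varepsilon T))^{\varepsilon n/(2T)}$. For large $T$, this bound times the number of sequences is exponentially small in $n$. The Borel–Cantelli lemma completes the proof. □

## 3 Convergence of a finite-state problem

Let $\Sigma$ be a finite set of *states*, and let $\Lambda$ be a finite set of *labels* with a positive probability distribution $\nu$. Fix nonnegative costs $w$ on $\Sigma$ and $h$ on $\Sigma^2\times\Lambda$.

An *edge* is a triple $x=(i,j,\lambda)\in[N]^2\times\Lambda$, where $[N]=\{1,\dots,N\}$. Under the law $\mu$, its entries are independent, $i$ and $j$ are uniform, and $\lambda$ has law $\nu$. For $\sigma\in\Sigma^N$, write $h_\sigma(x)=h(\sigma_i,\sigma_j,\lambda)$. Given independent edges $e_1,\dots,e_M$ of law $\mu$, set
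$$\mathrm{OPT}_{N,M}=\min_{\sigma\in\Sigma^N}\Big\{\sum_{i=1}^Nw(\sigma_i)+\sum_{r=1}^Mh_\sigma(e_r)\Big\}. \tag{3}$$

**Proposition 3.1.** *For every $c>0$, the sequence $\varphi(N)=\mathbb E\,\mathrm{OPT}_{N,\lfloor cN\rfloor}/N$ converges.*

The plan is to fix an optimal $\sigma$ for a large instance and split the vertices at random into blocks. We then replace the edges, a batch at a time, by edges inside blocks. We preserve the cost of $\sigma$ and keep the edge list close to an independent sample. In the end, $\sigma$ is a good solution of many small instances.

We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, with natural logarithms. A random subset of $O(N)$ objects with expected size $o(N)$ has entropy $o(N)$.

We also use the inequality of Marton [1986]. If $P$ is any law and $Q$ is a product law on a product of $r$ finite sets, then they can be coupled so that the expected number of differing coordinates is at most $\sqrt{r\,\mathrm{KL}(P\|Q)/2}$. The case $r=1$ is Pinsker's inequality.

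### 3.1 Blocks and perturbations

By scaling, assume $h\le1$. Choose a sequence of pairs $(m,N)$ such that
$$m\to\infty,\qquad N/m\to\infty,\qquad \varphi(m)\to\limsup\varphi,\qquad \varphi(N)\to\liminf\varphi.$$
All limits in this section are taken along this sequence. We pass to subsequences finitely many times.

Let $M=\lfloor cN\rfloor$ and $k=2\lfloor N/(2m)\rfloor$, so that $k\to\infty$ and $k=o(N)$. We call $e_1,\dots,e_M$ the *original edges*. Choose an optimal $\sigma$ as a symmetric function of these edges.

Give each vertex an independent uniform *address* $\Pi_i=(G_i,U_i)\in[k/2]\times\{0,1\}$. Vertices with the same address form a *block*, and those with the same $G_i$ form a *double block*. An edge is *local* if its ends lie in one block.

Let $\mu_{\rm loc}$ be $\mu$ conditioned on being local. Let $\rho$ be $\mu$ conditioned on the ends lying in one double block. Local edges always have $\rho$-probability at least $1/2$.

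Block sizes are binomial with mean tending to infinity. Thus, up to expected total variation $o(1)$, the law $\mu_{\rm loc}$ chooses a uniform vertex, then a uniform vertex of its block, and a label. The same holds for $\rho$ and double blocks.

An *array* is a real function on $[N]^2\times\Lambda$. We write $\int$ and $\int_{\rm loc}$ for integration against $\mu$ and $\mu_{\rm loc}$. Norms of arrays refer to $\mu$. Let $\omega$ collect all random choices other than $U=(U_i)$, including those introduced below. It is independent of $U$.

**Definition 3.2.**

1. A *perturbation* is a random vector $U'$, possibly on a larger probability space, such that $(\omega,U')$ has the same law as $(\omega,U)$ and the set $F=\{i:U_i\ne U_i'\}$ has expected size $o(N)$. For any quantity $A=A(\omega,U)$, we write $A'=A(\omega,U')$.
2. A random array is *stable* if $\mathbb E\|A-A'\|_1\to0$ for every perturbation. A list is stable if every perturbation changes $o(N)$ of its entries in expectation.
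3. A uniformly bounded random array is *simple* if, for every $\gamma>0$, there is a $Q$ with the following property. For every $N$ and every outcome, the vertices can be split into $Q$ classes so that the array is everywhere within $\gamma$ of a function of the label and the classes of the two ends.

Continuous functions of finitely many simple arrays are simple. The array $h_\sigma$ is simple and stable.

We will draw a bounded number of batches of $O(N)$ local edges. Each batch is drawn from a *kernel*. This is a simple stable array $J$ with
$$\int J=1,\qquad B^{-2}\le J\le B^2$$
for a constant $B$. It must be a function of the original edges, the partition into blocks and the earlier batches.

We sample from a kernel in two ways. Each sample uses fresh randomness, which is part of $\omega$, and $u$ denotes a uniform number in $[0,1]$.

* To draw a *local edge*, generate independent trials $(x,u)$ with $x\sim\rho$. Return the first $x$ that is local and satisfies $u\le J(x)/B^2$. The result has density $J/\int_{\rm loc}J$ with respect to $\mu_{\rm loc}$.
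* To draw a *probe*, generate $(x,u)$ with $x\sim\mu$. Return $x$ and the bit $\mathbf 1\{u\le J(x)/B^2\}$.

Probes are used only in the analysis. Revealing a little side information to regularize a posterior distribution is an idea due to Montanari [2008]; see also Coja-Oghlan et al. [2018].

The *history* $\mathcal H$ consists of $\Pi$, $\sigma$, the original edges, the local edges and $O(N)$ probes of one kernel. An *observation* $O$ consists of $\Pi$, initial segments of these three lists, and possibly $\sigma$. The number of observed probes may be an independent random variable, which is then included in $\omega$, $\mathcal H$ and $O$.

The construction has two symmetries.

* **(S1)** With $\omega$ fixed, flipping $U$ on a whole double block changes none of the edges, probes or arrays that we construct.
* **(S2)** Given these objects and the partition, the assignment of distinct addresses to the blocks is uniform.

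Both follow by induction, since the acceptance rules and the laws of the samples depend on $\Pi$ only through the partition. By (S2), the same is true of conditional laws of these objects given an observation.

### 3.2 Stability of samples and predictions

**Proposition 3.3.** *The lists of local edges and probes are stable. For every observation and every perturbation, $I(\mathcal H;O'\mid O)=o(N)$.*

*Proof.* Let $J$ be a kernel. We first show that $\mathbb E\int|J-J'|\,d\rho\to0$. Approximate the simple array $|J-J'|$ within $\gamma$ using $Q$ classes. The edges that meet a class of fewer than $\gamma N/Q$ vertices have $\rho$-mass at most $2\gamma+o(1)$. On all other edges,
$$|J-J'|\le2\gamma+C(Q/\gamma)^2\|J-J'\|_1.$$
The assertion follows because $\gamma$ is arbitrary.

Let $b(x)=\mathbf 1\{x\text{ local}\}J(x)/B^2$ be the acceptance probability of $x$. In both the original and the perturbed run, a trial succeeds with probability at least $q=1/(2B^4)$.

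Condition on $U$ and all choices made before a batch, and fix a value of $F$. The entries of the batch then change independently, each with probability at most
$$p(F)=q^{-1}\int|b-b'|\,d\rho.$$
Apply Hoeffding's inequality and a union bound over all $F$ with $|F|\le\gamma N$. With probability tending to one, the number of changes is at most $CNp(F)+\gamma_1N$ for all these sets, where $\gamma_1\to0$ as $\gamma\to0$. For the actual random set $F$ we have $\mathbb Ep(F)\to0$, since locality changes only on edges that meet $F$. The batch is therefore stable. The argument for probes is the same, with $p(F)=\|J-J'\|_1/B^2$.

For the second statement, again fix $F$. Given $\mathcal H$, the trial sequences of different local edges are independent, each conditioned on its output. Consider one sequence, with both acceptance rules fixed. The original run returns $x$ with probability at least $\rho(x)b(x)$. Summing over the later stopping time, the probability that it returns $x$ while the perturbed run returns $y\ne x$ is at most
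$$\rho(x)b(x)\rho(y)\sum_{r\ge2}2(r-1)(1-q)^{r-2}=2q^{-2}\rho(x)b(x)\rho(y).$$

Let $S$ index the local edges of $O$ that change, and let $y=(y_r)_{r\in S}$ be their new values. Together with $\mathcal H$, a value of $(F,S,y)$ determines all the relevant acceptance rules. Its conditional probability given $\mathcal H$ is thus at most $\prod_{r\in S}C\rho(y_r)$. This bound holds however $F$ is chosen, because requiring $F$ to take a given value only shrinks the event.

Conditional mutual information given $O$ is at most the expected relative entropy to any reference law determined by $O$. Take the reference law that draws $(F,S)$ from its unconditional distribution and then draws the $y_r$ independently from $\rho$. This gives
$$I(\mathcal H;F,S,y\mid O)\le H(F,S)+\mathbb E|S|\log C=o(N).$$
The set of changed probes also has entropy $o(N)$. These data and $O$ determine $O'$. □

**Proposition 3.4.** *Let $O$ be an observation. Let $x_1,x_2,\dots$ be further original edges, or further probes, that are exchangeable given $O$. Suppose that, for some constant $C$,*
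$$I(x_r;x_1,\dots,x_{r-1}\mid O)\le Cr/N\qquad(r\le N/C). \tag{4}$$
*Let $P_O$ be the conditional law of $x_1$ given $O$.*

1. *For every perturbation, $\mathbb E\|P_O-P_{O'}\|_{TV}\to0$.*
2. *Suppose that $I(x_1,x_2,\dots;Z\mid O)=o(N)$ and that the $x_r$ have a common law given $(O,Z)$. Then this law is within $o(1)$ of $P_O$ in expected total variation.*

*Proof.* For small $\gamma>0$, let $R=\lfloor\gamma N\rfloor$. For any $Z$, the chain rule and (4) give
$$\frac1R\sum_{r\le R}I(x_r;Z\mid O)\le\frac{I(x_1,\dots,x_R;Z\mid O)}R+C\gamma.$$
Pinsker's inequality yields statement 2 when $\gamma\to0$.

For statement 1, take $Z=O'$ and use Proposition 3.3. On average over $r\le R$, the law of $x_r$ given $(O,O')$ is within $C\sqrt\gamma+o(1)$ of $P_O$. Exchanging the roles of $U$ and $U'$ shows that the law of $x_r'$ given $(O,O')$ is equally close to $P_{O'}$. Finally, the average of $\mathbb P(x_r\ne x'_r)$ tends to zero, because the lists are stable. □

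### 3.3 Local and global averages

The next proposition shows that a stable array looks the same on every large union of blocks. It takes the place of convexity.

**Proposition 3.5.** *Let $A$ be a uniformly bounded stable array satisfying (S1) and (S2). Then*
$$\mathbb E\max_V\Big|\int A\mathbf 1_{V\times V}-(|V|/N)^2\int A\Big|\to0,$$
*where $V$ ranges over unions of blocks.*

*Proof.* Average over the label, and regard $A$ as the operator $(A\chi)(i)=N^{-1}\sum_jA(i,j)\chi(j)$. We use the normalized Euclidean norm on vectors.

Choose a maximizing $V$ as a function of $A$ and the partition. Let $V^*$ contain the vertices $i$ for which $(G_i,1-U_i)$ is the address of a block in $V$. The vector $\chi=\mathbf 1_V-\mathbf 1_{V^*}$ has the form
$$\chi(i)=Z_{G_i}(-1)^{U_i},\qquad Z\in\{-1,0,1\}^{k/2}.$$

We have $I(U;Z\mid\omega)\le k\log3=o(N)$. Marton's inequality, applied conditionally on $(\omega,Z)$, therefore gives a perturbation $U'$ that is independent of $(\omega,Z)$. Put $\tilde\chi(i)=Z_{G_i}(-1)^{U_i'}$. Stability gives $\mathbb E\|A\chi-A'\tilde\chi\|\to0$.

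Split $\tilde\chi$ into its restrictions to the double blocks. By (S1), flipping $U'$ on one double block preserves $A'$ and changes the sign of that restriction only. The cross terms in $\mathbb E\|A'\tilde\chi\|^2$ thus vanish. The remaining terms are at most a constant times the expected sum of the squared relative sizes of the double blocks. This tends to zero because $k\to\infty$. Hence $\mathbb E\|A\chi\|\to0$.

Let $v$ be the number of blocks in $V$ divided by $k$. By (S2), the conditional mean of $\mathbf 1_{V^*}(i)$ given $A$ and the partition is $v+O(1/k)$. Jensen's inequality gives $\mathbb E\|A(\mathbf 1_V-v\mathbf 1)\|\to0$.

The same argument, with the same $V$, applies to the transpose of $A$ and to the constant array $1$. The latter shows that $\mathbb E\big|v-|V|/N\big|\to0$. These three estimates prove the claim. □

**Proposition 3.6.**

1. *If $A$ is as in Proposition 3.5 and is simple, then $\mathbb E|\int_{\rm loc}A-\int A|\to0$.*
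2. *Fix $\theta>0$. Suppose that $O$ contains exactly $s$ probes of a kernel $J$, with $s$ uniform on $\{1,\dots,\lceil\theta N\rceil\}$. Let $\bar J=\mathbb E[J\mid O]$. Then, for every continuous $\psi$ on $[B^{-2},B^2]$,*
$$\mathbb E\int_{\rm loc}\psi(\bar J)-\mathbb E\int\psi(\bar J)\to0.$$

*Proof.* Let $A$ be any simple array, and choose vertex classes that approximate it within $\gamma$. Sort the blocks into a bounded number $Q$ of groups, so that blocks in one group have class frequencies within $\gamma$ in total variation. Let $V_l$ be the union of the blocks in group $l$, and put
$$\Psi=\sum_{l:\,|V_l|\ge\gamma N/Q}\frac N{|V_l|}\mathbf 1_{V_l\times V_l}.$$
The array $\Psi$ is bounded by $Q/\gamma$. Given $\Pi$, it has at most $Q^k=e^{o(N)}$ possible values.

The average of $A$ inside a block is within $C\gamma$ of its average inside the corresponding $V_l$. Hence
$$\mathbb E\Big|\int_{\rm loc}A-\int A\Psi\Big|\le C\gamma+o(1). \tag{5}$$
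For every array $A_1$ covered by Proposition 3.5, that proposition gives
$$\mathbb E\Big|\int A_1\Psi-\int A_1\Big|\le C\gamma+o(1). \tag{6}$$
Here $C$ depends only on bounds for the arrays. Taking $A_1=A$ proves statement 1.

For statement 2, let $\eta_t$ be the conditional entropy of the bit of probe $t+1$, given its location, the first $t$ probes and the part of $O$ that does not concern probes. This sequence is nonincreasing and lies in $[0,\log2]$. For the probes following those in $O$, the left side of (4) equals
$$\mathbb E[\eta_s-\eta_{s+r-1}]\le r/(\theta N).$$
Proposition 3.4 therefore applies. The conditional law of a probe is the law of a probe of $\bar J$, so $\bar J$ is stable.

By polynomial approximation, it suffices to treat $\psi(z)=z^R$. Draw $J_1,\dots,J_R$ independently from the conditional law of $J$ given $O$. Construct $\Psi$ for the simple array $A=\prod_lJ_l$.

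Fix $l$, and let $Z$ consist of $\Psi$ and the other copies. Then $I(J_l;Z\mid O)\le H(\Psi\mid O)=o(N)$. Apply Proposition 3.4(2) to fresh probes of $J_l$, whose joint law with $O$ is that of further probes of $J$. We obtain
$$\mathbb E\big\|\mathbb E[J_l\mid O,Z]-\bar J\big\|_1\to0.$$
We can thus replace the factors of $A$ by $\bar J$ one at a time, which gives
$$\mathbb E\int A\Psi=\mathbb E\int\bar J^R\Psi+o(1).$$
Also, $\mathbb E\int_{\rm loc}A=\mathbb E\int_{\rm loc}\bar J^R$. Now use (5), use (6) with $A_1=\bar J^R$, and let $\gamma\to0$. □

### 3.4 Construction of kernels

The following is a form of the strong regularity lemma (see Lovász and Szegedy [2007]), arranged so that it preserves stability.

**Proposition 3.7.** *Let $K$ be a stable probability density with respect to $\mu$, determined by the original edges, the partition and the local edges drawn so far. Suppose that $B>1$ and $\Delta$ are constants with $1/B+\mathbb E\int(K-B)_+\le\Delta$. Along a subsequence there is a kernel $J$, determined by $K$ and with bounds $B^{\pm2}$, such that*
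$$\limsup\mathbb E\Big|\int(K-J)A\Big|\le4\Delta$$
*for every simple array $A$ with $|A|\le1$, however it depends on $K$.*

*Proof.* Clip $K$ to the interval $[1/B,B]$ to obtain $K^\circ$. Then $\mathbb E\|K-K^\circ\|_1\le\Delta$.

For an array $R$, let $R_\lambda$ be the operator with matrix $R(\cdot,\cdot,\lambda)/N$. Let $\Gamma(R)$ be the $\nu$-average of $\operatorname{tr}\big((R_\lambda R_\lambda^{\mathsf T})^2\big)$. The function $\Gamma$ is convex, and it is Lipschitz in $L^1$ on bounded arrays. For an integer $\xi\ge1$, let $J_\xi$ minimize
$$\int J^2+\xi\,\Gamma(K^\circ-J)$$
over arrays $J$ with values in $[1/B,B]$. Let $v_\xi\le B^2$ be the minimum.

By strong convexity, the objective at any feasible $J$ is at least $v_\xi+\|J-J_\xi\|_2^2$. Hence $J_\xi$ is a continuous function of $K^\circ$ in $L^1$, with a modulus independent of $N$. It is therefore stable.

Put $R=K^\circ-J_\xi$. The optimality conditions say that $J_\xi(i,j,\lambda)$ is obtained by clipping
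$$\frac{2\xi}{N^2}\sum_{p,q}R(i,q,\lambda)R(p,q,\lambda)R(p,j,\lambda).$$
The operator of the middle factor has at most $B^2/\gamma^2$ singular values above $\gamma$. Discarding the others changes this expression by at most $2\xi B^2\gamma$. What remains is a bounded bilinear form in boundedly many bounded coordinates attached to $i$ and $j$. Rounding these coordinates shows that $J_\xi$ is simple.

For $\xi_1>\xi$ we have
$$\|J_{\xi_1}-J_\xi\|_2^2\le v_{\xi_1}-v_\xi,\qquad \Gamma(K^\circ-J_{\xi_1})\le B^2/\xi_1.$$
Pass to a subsequence on which every $\mathbb Ev_\xi$ converges. Fix $\xi$ whose limit is within $\Delta^2$ of the supremum of these limits.

As $\xi_1\to\infty$, the operator norms of $K^\circ-J_{\xi_1}$ tend to zero uniformly. So does its integral against a given simple array. Hence
$$\limsup\mathbb E\Big|\int(K-J_\xi)A\Big|\le2\Delta.$$
Set $J=J_\xi/\int J_\xi$. Since $\|J-J_\xi\|_1=|1-\int J_\xi|$, the case $A=1$ bounds the additional error by $2\Delta$. □

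### 3.5 Exchange of edges

A *configuration* consists of the first $g$ original edges and a list $z$ of $\ell$ local edges drawn from kernels, where $g$ and $\ell$ are deterministic. We require $e_1,\dots,e_g$ to be exchangeable given $(\Pi,\sigma,z)$.

Let $\mathcal E$ be the expected sum of $h_\sigma$ over the edges of the configuration. For data $W$ that include $\Pi$, define
$$D(W)=\mathbb E\,\mathrm{KL}\big(\text{law of }(e_1,\dots,e_g,z)\text{ given }W\ \big\|\ \mu^{g}\times\mu_{\rm loc}^{\ell}\big).$$

For $t<g$, let $K_t$ be the density of $e_{t+1}$ given $O_t=(\Pi,\sigma,z,e_1,\dots,e_t)$. Put $\kappa_t=\mathbb E\int K_t\log K_t$. By exchangeability, for $t\le v<g$,
$$\kappa_v-\kappa_t=I(e_{v+1};e_{t+1},\dots,e_v\mid O_t)=\mathbb E\,\mathrm{KL}(K_v\|K_t)\ge0. \tag{7}$$

**Proposition 3.8.** *For every $\varepsilon\in(0,1/4)$ there is a $\delta_0\in(0,\varepsilon)$ with the following property. Suppose that $g\ge\varepsilon N$ and $\kappa_{g-\lceil\delta_0N\rceil}\le1/\varepsilon$. Along a subsequence, we can obtain a new configuration by deleting the last $r\ge\delta_0N$ original edges and adding between $(1-3\varepsilon)r$ and $r$ local edges. Each of $\mathcal E$, $D(\Pi)$ and $D(\Pi,\sigma)$ increases by at most $C\varepsilon r+o(N)$, where $C$ is absolute.*

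*Proof.* *Choice of parameters.* If a random density $K$ satisfies $\mathbb E\int K\log K\le1/\varepsilon$, then
$$\sum_{u\ge1}\mathbb E\int K\mathbf 1\{\log K>u\}\le1+1/\varepsilon.$$
Since the harmonic series diverges, there is a $u_0=u_0(\varepsilon)$ such that some $B$ with $\log B\in\{1,\dots,u_0\}$ satisfies
$$1/B+\mathbb E\int(K-B)_+\le\varepsilon/\log B. \tag{8}$$

Put $\zeta=(\varepsilon/u_0)^2$, $l_0=\lceil1/(\varepsilon\zeta)\rceil$, $\delta_0=\varepsilon^{l_0+1}$ and $t_l=g-\lceil\varepsilon^lN\rceil$. Some $l\in\{1,\dots,l_0\}$ satisfies $\kappa_{t_{l+1}}-\kappa_{t_l}\le\zeta$. Fix it along a subsequence, and write $\delta=\varepsilon^l$ and $t^+=t_{l+1}$.

Choose $t\in[t_l,t^+]$ to maximize $\kappa_t-t/(\delta N)$. Then $t-t_l\le\zeta\delta N$. Thus $r=g-t$ is at least $\delta N/2$, and $t^+-t\ge(1-3\varepsilon)r$ for large $N$. Moreover,
$$\kappa_v-\kappa_t\le\min\{\zeta,(v-t)/(\delta N)\}\qquad(t\le v\le t^+).$$

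By (7) and Proposition 3.4, $K_t$ is stable. Along a subsequence, fix $B$ as in (8) for $K=K_t$. Let $J$ be the kernel given by Proposition 3.7. Pinsker's inequality gives $\mathbb E\|K_v-K_t\|_1\le\sqrt{2\zeta}$. Consequently, for $t\le v\le t^+$ and simple $A$ with $|A|\le1$,
$$\limsup\mathbb E\Big|\int(K_v-J)A\Big|\le6\varepsilon/\log B. \tag{9}$$

Delete $e_{t+1},\dots,e_g$, and draw $t^+-t$ local edges from $J$. The kernel is determined by $O_t$ and is symmetric in $e_1,\dots,e_t$. The result is therefore a configuration.

*Cost.* Each deleted edge has expected cost $\mathbb E\int K_th_\sigma$. By Proposition 3.6(1), each new edge has expected cost
$$\mathbb E\frac{\int_{\rm loc}Jh_\sigma}{\int_{\rm loc}J}=\mathbb E\int Jh_\sigma+o(1).$$
Inequality (9) gives the bound on $\mathcal E$.

*Relative entropies.* Let $W_0$ be $\Pi$ or $(\Pi,\sigma)$. Form $W$ by adding a random number of probes of $J$, as in Proposition 3.6(2), with $\theta=\varepsilon\delta$. The number and locations of the probes are independent of $W_0$ and the edges. Hence, both before and after the exchange,
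$$0\le D(W)-D(W_0)\le\lceil\theta N\rceil\log2\le2\varepsilon r+1.$$
It therefore suffices to bound the increase of $D(W)$.

Deleting the original edges with index above $t^+$ cannot increase $D(W)$. We exchange the others one at a time, last first. Consider the step that replaces $e_{v+1}$ by a new edge. Let $O$ consist of $W$ and the edges common to the lists before and after this step. Put $\bar J=\mathbb E[J\mid O]$.

By the chain rule, the new edge contributes the expected relative entropy of its law given $O$ with respect to $\mu_{\rm loc}$. Its density is $\mathbb E[J/\int_{\rm loc}J\mid O]$. Since $\int_{\rm loc}J\to1$ in mean, Proposition 3.6(2) shows that this contribution is
$$\mathbb E\int_{\rm loc}\bar J\log\bar J+o(1)=\mathbb E\int\bar J\log\bar J+o(1)=\mathbb E\int J\log\bar J+o(1).$$

The array $\bar J$ is a probability density determined by $O$. By nonnegativity of relative entropy, the removed edge contributed at least
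$$\mathbb E\log\bar J(e_{v+1})=\mathbb E\int K_v\log\bar J.$$
The equality holds because the new edges and the probes are generated from $O_t$ with fresh randomness.

The increase in this step is thus at most $\mathbb E\int(J-K_v)\log\bar J+o(1)$. Replace $\bar J$ by the average of $R$ fresh copies of $J$ drawn given $O$. This changes the expectation by at most $2B^4/\sqrt R$. The logarithm of the average is simple and is bounded in absolute value by $2\log B$. Applying (9) and letting $R\to\infty$ bounds the increase by $12\varepsilon+o(1)$.

This argument applies to any choice of one step for each $N$, so the error is uniform over the steps. Summing over the steps completes the proof. □

*Proof of Proposition 3.1.* Fix $\varepsilon\in(0,1/4)$. Start with $g=M$ and $\ell=0$. Then $D(\Pi)=0$ and $D(\Pi,\sigma)\le N\log|\Sigma|$.

While $g\ge\varepsilon N$, apply Proposition 3.8 if its hypothesis holds along a subsequence. Otherwise, delete the last $\lceil\delta_0N\rceil$ original edges. By (7) and the chain rule, this lowers $D(\Pi,\sigma)$ by at least $1/\varepsilon$ per edge. It does not increase $\mathcal E$ or $D(\Pi)$.

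The process ends after a bounded number of rounds, and we then delete the remaining original edges. Since $D(\Pi,\sigma)\ge0$, the second rule has removed at most $C\varepsilon N$ edges. From here on, $C$ does not depend on $\varepsilon$.

We are left with between $M-C\varepsilon N$ and $M$ local edges. They satisfy $D(\Pi)\le C\varepsilon N$, and $\mathcal E$ has increased by at most $C\varepsilon N$. By Marton's inequality, changing or adding $C\sqrt\varepsilon N$ edges in expectation produces $M$ edges that, given $\Pi$, are independent with law $\mu_{\rm loc}$. Evaluating $\sigma$ on these edges shows that their expected optimum is at most
$$N\varphi(N)+C\sqrt\varepsilon N.$$

This last instance splits over the blocks. Given the numbers $N_j$ of vertices and $M_j$ of edges at address $j$, the instance at that address has the law of (3). Binomial variance bounds give
$$\mathbb E\sum_j\big(|N_j-m|+|M_j-\lfloor cm\rfloor|\big)=o(N).$$
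Adding or deleting edges, and coupling uniform ends in $[N_j]$ and $[m]$, shows that the conditional expected optimum at address $j$ differs from $m\varphi(m)$ by at most $C(|N_j-m|+|M_j-\lfloor cm\rfloor|)$.

The expected total is therefore $N\varphi(m)+o(N)$. We conclude that $\limsup\varphi\le\liminf\varphi+C\sqrt\varepsilon$, and $\varepsilon$ is arbitrary. □

## 4 Existence of the limit

We now encode the TSPPD in the form (3). The state of a region records which of its locations are visited in each phase. In this section, $C$ depends only on $d$.

Let $f$ be a step density of order $b$, and fix $\eta\in(0,1)$. Take $T$ from Proposition 2.3 with $\varepsilon=\eta$. Let $c$ and $p$ be large integers, to be chosen in that order. Put
$$j=\lfloor(n/c)^{1/d}\rfloor,\qquad N=j^d,\qquad s=1/(bj).$$

Divide each of the $b^d$ grid cubes into $N$ *cells* of side $s$, numbered $1,\dots,N$. Divide each cell into $p^d$ equal *pixels*. A pixel is identified by its cell number and its *type*. The type records its grid cube and its position within the cell.

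A request defines an edge whose ends are its two cell numbers and whose label is its pair of types. Since $f$ is a step density, these edges are independent with law $\mu$, for a distribution $\nu$ that does not depend on $n$. We omit labels of probability zero.

A state is a sequence $(S_1,\dots,S_T)$ of sets of types. For each $t$ and each grid cube, take a shortest closed tour through a fixed corner of the cell and the centers of its pixels listed in $S_t$. The cost $w$ is the total length of these tours divided by $s$.

An edge is *served* if, for some $t_1<t_2$, its pickup type belongs to $S_{t_1}$ at its first end and its delivery type belongs to $S_{t_2}$ at its second end. The cost $h$ is zero for a served edge and is $P=C_0b(\eta c)^{-1/d}$ otherwise. None of $\Sigma$, $w$ and $h$ depends on $n$.

**Proposition 4.1.** *For suitable $c$ and $p$, almost surely,*
$$\limsup_n|L_n-s\,\mathrm{OPT}_{N,n}|/n^\alpha\le C\eta^\alpha.$$

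*Proof.* Take an optimal assignment of states, with $u$ unserved requests. For $t=1,\dots,T$, follow a tour through the depot and the chosen corners of all cells. At each corner, insert the cell tour of index $t$. Each served request can then be handled by two detours of length at most $Cs/p$.

By (1), adding the unserved requests costs at most
$$C_0u^\alpha\le C_0(\eta n)^\alpha+C_0(\eta n)^{-1/d}u\le C_0(\eta n)^\alpha+sPu.$$
Shortcutting gives
$$L_n\le s\,\mathrm{OPT}_{N,n}+CT(b^dN)^\alpha+Cns/p+C_0(\eta n)^\alpha. \tag{10}$$

Conversely, cut an optimal tour into $T$ phases of equal length. At each vertex, let $S_t$ list the types of its pixels that contain a point of phase $t$. By Proposition 2.3, at most $\eta n$ edges are unserved for all large $n$.

To bound the state costs we use boundary patching, as in Redmond and Yukich [1994]. Join the points of each phase, in order, into a closed polygon. These polygons have total length at most $L_n+CT$.

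Consider one polygon and a cell containing $r$ of the $2n$ points. Keep the pieces of the polygon in this cell that contain one of its vertices. They have at most $2r$ ends, all on the boundary of the cell. Few's bound on each facet gives a closed curve through these ends of length at most $Cs(1+r)^{\alpha_1}$, where $\alpha_1=(d-2)/(d-1)$.

The pieces, this curve and a second copy of every other arc of the curve form a connected Eulerian graph. If the polygon lies wholly in the cell, no patch is needed. Adding the corner costs at most $Cs$, and visiting the pixel centers costs at most $Cs/p$ per point. Summing over cells and phases, and using concavity, gives
$$s\,\mathrm{OPT}_{N,n}\le L_n+CT+CTsb^dN\Big(1+\frac{2n}{b^dN}\Big)^{\alpha_1}+Cns/p+\eta nsP. \tag{11}$$

Divide (10) and (11) by $n^\alpha$ and let $n\to\infty$. The terms containing $T$ are at most $CTb^{d-1}c^{\alpha_1-\alpha}$. Since $\alpha_1<\alpha$, this is less than $\eta^\alpha$ for large $c$. The pixel terms are at most $Cc^{1/d}/(bp)$, which is less than $\eta^\alpha$ for large $p$. The last term of each inequality tends to $C_0\eta^\alpha$. □

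*Proof of Theorem 2.1.* First let $f$ be a step density. Changing one edge changes $\mathrm{OPT}_{N,n}$ by at most $P$. Also, $n-\lfloor cN\rfloor=o(N)$. Proposition 3.1, the bounded differences inequality and the Borel–Cantelli lemma show that $\mathrm{OPT}_{N,n}/N$ converges almost surely to a constant.

Since $sN/n^\alpha\to c^{-\alpha}/b$, Proposition 4.1 places both the lower and upper limits of $L_n/n^\alpha$ within $C\eta^\alpha$ of one deterministic number. Letting $\eta\to0$ along a sequence proves almost sure convergence to a constant.

Inequality (2) extends this to every density. By (1), $L_n/n^\alpha$ is bounded, so it also converges in mean. □

## 5 The cost of precedence

We first note that
$$\mathbb EL_n^0/n^\alpha\to\tau(f). \tag{12}$$
For a step density, the $2n$ points are independent and uniform given their grid cubes. They can therefore be coupled, up to $o(n)$ points, with $2n$ independent points of density $(f_P+f_D)/2$, and the BHH theorem applies. The general case follows from (2) and the continuity of $\tau$ in $L^1$.

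To prove Theorem 2.2, we show that nearly optimal unconstrained tours offer too few schedules to accommodate a random pairing. Related questions about near-optimal tours were studied by Aldous and Percus [2003] and by Chatterjee and Ray [2024].

Fix $T$ and a positive sequence $\varepsilon_n\to0$. For a set $V$ of $2n$ points, let $\mathcal N(V)$ be the set of unconstrained tours within $\varepsilon_nn^\alpha$ of the optimum. Let $\mathcal K(V)$ be the set of maps $V\to[T]$ that change value on at most $T$ edges of some tour in $\mathcal N(V)$.

**Proposition 5.1.** *Under Assumption 1, the set $V$ of pickup and delivery points satisfies $n^{-1}\log|\mathcal K(V)|\to0$ in probability.*

*Proof.* Write $V=\{v_1,\dots,v_{2n}\}$. Seen from a typical point and magnified by $n^{1/d}$, the other points converge in law to a homogeneous Poisson process of random finite positive intensity. This follows from the Lebesgue differentiation theorem and the fact that $X\ne Y$ almost surely. In particular, the magnified nearest-neighbor distance $r_i$ of a typical $v_i$ has an almost surely positive limit in law.

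Let $\nabla_\pi\in\mathbb R^{2nd}$ be the gradient of the length of a tour $\pi$. Its $i$th component is the sum of the two unit vectors pointing to $v_i$ from its neighbors on $\pi$.

Fix $\theta>0$ and move each $v_i$ by $\theta n^{-1/d}\xi_i$, where the $\xi_i$ are independent standard Gaussian vectors. For $x\ne0$,
$$|x+y|\le|x|+\langle x/|x|,y\rangle+\min\{2|y|,|y|^2/(2|x|)\}.$$
Charge each edge to its end with the larger $|\xi_i|$. The length of any tour $\pi$ then increases by at most
$$\theta n^{-1/d}\Big(\langle\nabla_\pi,\xi\rangle+C\sum_i\min\{|\xi_i|,\theta|\xi_i|^2/r_i\}\Big).$$

The moved requests are independent, and their density tends to $f$ in $L^1$. By coupling and (1), their expected unconstrained optimum is at least $\mathbb EL_n^0-o(n^\alpha)$. It follows that
$$\mathbb E\max_{\pi\in\mathcal N(V)}\langle-\nabla_\pi,\xi\rangle\le o(n)/\theta+C\sum_i\mathbb E\min\{|\xi_i|,\theta|\xi_i|^2/r_i\}.$$
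Letting $n\to\infty$ and then $\theta\to0$ shows that the left side is $o(n)$.

Sudakov's inequality (see Ledoux and Talagrand [1991]) states that a finite set $S$ of vectors with $\mathbb E\max_{x\in S}\langle x,\xi\rangle=W$ contains an $r$-net of size at most $\exp(CW^2/r^2)$. Thus, for each fixed $\gamma>0$, the gradients of the tours in $\mathcal N(V)$ have a $\gamma\sqrt n$-net of size $e^{o(n)}$, in probability.

Two tours with such close gradients share most of their edges. To see this, fix $R$. Each tour has at most $Cn/R$ edges longer than $Rn^{-1/d}$. Call $v_i$ *ambiguous* if two different pairs of potential neighbors within this distance give gradient components less than $\sqrt\gamma$ apart. In the limiting Poisson process these components are almost surely distinct, since $d\ge2$. The upper limit of the expected fraction of ambiguous points therefore tends to zero with $\gamma$.

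Consider an unambiguous point whose incident edges are short in both tours. If its neighbors differ, it contributes at least $\gamma$ to the squared distance between the gradients. There are at most $\gamma n$ such points.

Choose $R$ large and then $\gamma$ small. For any $\delta>0$ and large $n$, with probability at least $1-\delta$, every map in $\mathcal K(V)$ changes value on at most $\delta n$ edges of some tour in the net. Each tour admits at most $\sum_{j\le\delta n}\binom{2n}jT^{j+1}$ such maps. Letting $\delta\to0$ proves the claim. □

*Proof of Theorem 2.2.* Since $L_n\ge L_n^0$, equation (12) gives $\beta(f)\ge\tau(f)$.

Suppose that $a(f)=0$, and fix $\varepsilon>0$. By approximation in measure, there are a step density $f'$ and a step function $t$ on a common grid such that $\|f-f'\|_1\le\varepsilon$ and, under $f'$, $\mathbb P(t(X)\ge t(Y))\le\varepsilon$.

Visit the grid cubes in increasing order of $t$, using a shortest unconstrained tour in each. Then serve the exceptional requests using (1). The BHH theorem in each cube gives $\beta(f')\le\tau(f')+C\varepsilon^\alpha$. By (2) and the continuity of $\tau$, we obtain $\beta(f)=\tau(f)$.

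Now suppose, for a contradiction, that $a=a(f)>0$ and $\beta(f)=\tau(f)$. Then $\mathbb E(L_n-L_n^0)=o(n^\alpha)$. For a suitable sequence $\varepsilon_n\to0$, an optimal feasible tour with its depot removed belongs to $\mathcal N(V)$ with probability tending to one.

Take $T$ from Proposition 2.3 with $\varepsilon=a/4$. With probability tending to one, the phases define a map $t\in\mathcal K(V)$ for which at most $an/4$ requests are *bad*, meaning that $t(X_i)\ge t(Y_i)$.

Fix a small $\eta\le a/8$ and a step density $f'$ with $\|f-f'\|_1\le\eta$. Generate an $f'$-instance first, with point set $V'$. By maximal coupling, we obtain the $f$-instance by replacing some requests with the first terms of an independent list. With probability tending to one, at most $\eta n$ requests are replaced.

Condition on $V'$, on this list, and on the grid cube of every pickup and delivery of the $f'$-instance. Consider all sets $V$ obtained by removing $2j\le2\eta n$ points from $V'$ and adding the first $j$ listed requests. Keep those with $|\mathcal K(V)|\le e^{\eta n}$. Transfer their maps to $V'$, giving the value $1$ to the removed points.

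This produces a family of at most $\exp(C\eta\log(1/\eta)n)$ maps, determined by the conditioning. By Proposition 5.1, with probability tending to one, some map in the family has at most $3an/8$ bad requests in the $f'$-instance.

Under the conditioning, the points in each grid cube are assigned to their pickup and delivery roles by independent uniform bijections. Fix a map $t:V'\to[T]$. Its frequencies in each cube can be realized by a measurable function on that cube. Because $f'$ is a step density, the expected number of bad requests is therefore at least
$$(a(f')-o(1))n\ge(7a/8-o(1))n.$$
The error depends only on the numbers of requests between pairs of cubes, and is uniform in $t$.

A transposition of two points changes the number of bad requests by at most two. Azuma's inequality, applied while the bijections are revealed, shows that this number is at most $3an/8$ with probability at most $\exp(-a^2n/C)$, where $C$ is absolute. For small $\eta$, a union bound over the family gives a contradiction. □

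## 6 Conclusions

For independent requests with a joint density on $[0,1]^d\times[0,1]^d$, $d\ge2$, the optimal TSPPD length is almost surely asymptotic to $\beta(f)n^{1-1/d}$. This answers the existence question left open by Haimovich. The constant equals the traveling salesman constant $\tau(f)$ exactly when $a(f)=0$. In particular, precedence adds a positive limiting percentage to the optimal length of uniform instances. The proof gives neither the value of this percentage nor a rate of convergence.
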